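\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Analysis of Single Proposal\\ Deal-Agreement Load Balancing\\ in Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Deal-Agreement Load Balancing}
\institute{}
\maketitle

\begin{abstract}
Dinitz, Dolev and Kumar analyzed two synchronous load balancing algorithms in which each node offers half of the load difference to its least loaded neighbor and accepts the largest offer it gets. They showed that both are monotonic and that, on a connected graph with $n$ nodes, diameter $D$ and initial discrepancy $K$, the continuous algorithm reaches discrepancy $\epsilon$ in time $O(nD\log(nK/\epsilon))$ and the discrete one reaches a 1-Balanced state in time $O(nD\log(nK/D)+nD^2)$. We give one short proof of both theorems, including their explicit constants. It assigns to each node an interval determined by the load that the node receives, and observes that at most $D$ of these intervals cover the range of loads. This replaces the repeated path shortcutting of the original proof and the separate analysis of rounded transfers. The factor $n$ inside the logarithms disappears as well.
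\end{abstract}

\section{Introduction}

An instance of load balancing is a connected undirected graph with $n\ge2$ nodes and diameter $D$, in which each node holds a non-negative load. Nodes even out their loads by passing load along edges. Loads and transfers are real in the \emph{continuous} setting and integral in the \emph{discrete} setting. The \emph{discrepancy} of a state is the difference $L_{max}-L_{min}$ between its largest and smallest loads, and $K>0$ denotes the initial discrepancy. A state is \emph{1-Balanced} if adjacent loads differ by at most~1. An algorithm is \emph{monotonic} if load moves only from a heavier node to a lighter one, $L_{max}$ never rises, and $L_{min}$ never falls.

The classical method is diffusion~\cite{Boillat,Cybenko}, where a node exchanges load with all of its neighbors. Dinitz, Dolev and Kumar~\cite{DDK} study \emph{single proposal} algorithms, where in each synchronous round a node sends load to at most one neighbor and receives load from at most one. A round takes three time units. Their main results \cite[Theorems 1 and 2]{DDK} say that these algorithms are monotonic, that the continuous one has discrepancy at most $\epsilon$ after time
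\[
T_c=(6n+3)D\ln\lceil 2nK^2/\epsilon^2\rceil ,
\]
and that the discrete one is in a fixed 1-Balanced state after time
\[
T_d=(24n+3)D\ln\lceil 2nK^2/D^2\rceil+6nD^2 .
\]

We reprove these results for the same algorithms, with arbitrary tie-breaking. Write $\log^+ z=\max\{0,\log_2 z\}$. Besides monotonicity, we obtain the following.
\begin{itemize}
\item The continuous algorithm has discrepancy at most $\epsilon$ after $2nD\lceil\log^+(K/\epsilon)\rceil$ rounds, which take time at most $T_c$.
\item The discrete algorithm is in a fixed 1-Balanced state after at most $2nD\lceil\log^+(K/D)\rceil+9nD^2/8$ rounds, which take time at most $T_d$.
\end{itemize}
The proof rests on two inequalities. The squares of all amounts ever transferred sum to at most $nK^2/8$, so a round with small transfers must occur soon. On the other hand, the transfers of any one round bound the current discrepancy from above. The argument is self-contained and uses only the Cauchy--Schwarz inequality as an outside tool.

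\medskip\noindent
\textbf{Organization of the paper.} Section~\ref{s:example} illustrates the simplifying step, and Section~\ref{s:related} discusses earlier work. Section~\ref{s:main} contains the algorithms and the whole proof. Section~\ref{s:concl} concludes.

\subsection{Path Shortcutting vs Interval Covering}\label{s:example}

Take a path $v_0,v_1,v_2,v_3$ with loads $0,6,10,12$, and add a node $z$ of load $4$ adjacent to $v_2$ and $v_3$. Node $v_1$ proposes $3$ units to $v_0$, while $v_2$ and $v_3$ propose $3$ and $4$ units to $z$. The proposal of $v_2$ is rejected, so progress cannot be measured by adding up the proposals made along the path.

Such collisions are the main difficulty in \cite[Lemmas 2 and 5]{DDK}. The proof there extracts the ascending edges of a shortest path and first treats the case without collisions. It then reduces the general case to that one by repeatedly replacing a stretch of the edge sequence with a shortcut, checking that two invariants survive each replacement.

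We look at the receivers instead. In the continuous setting, a node of load $x$ that receives an amount $r$ is given the interval $[x,x+2r]$. Here $v_0$ gets $[0,6]$ and $z$ gets $[4,12]$, and together they cover $[0,12]$. Since a node accepts its largest proposal, its interval contains the loads of all its proposers, including the rejected ones. A collision therefore only names the same member of the cover twice, and needs no treatment. Rounding is handled by making each interval longer by~1.

\subsection{Related Work}\label{s:related}

\begin{itemize}
\item \textbf{Deal-agreement algorithms.} From \cite{DDK} we keep fair transfers, a quadratic potential, and a shortest path between extreme loads. That paper also covers the range of loads by intervals, namely those spanned by the edges of the path. Its journal version~\cite{DDKj} extends the results to dynamic graphs. We have seen only the abstract of \cite{DDKj}, so our comparison of proofs refers to~\cite{DDK}.

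\item \textbf{Distributed averaging.} The continuous rule appears already in Olshevsky and Tsitsiklis \cite[Section 8.2]{OT}. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite[proof of Theorem 2]{NOOT}, working with offers of one third of the difference, observed that if an edge crosses a given load level then so does an accepted offer. This is the closest precursor of our Lemma~\ref{l:cover}. They apply it to all $n-1$ gaps between the sorted loads, and get a factor $n^2$ rather than $nD$. The expansion in our Lemma~\ref{l:budget} is standard; compare Doan and Olshevsky \cite[Lemma 3]{DO}. Using Cauchy--Schwarz along a shortest path is classical in eigenvalue estimates; see Landau and Odlyzko~\cite{LO}.

\item \textbf{Max-neighbor balancing.} Gilbert, Meir, Paz and Schwartzman~\cite{GMPS} analyze a related continuous algorithm on dynamic connected graphs. They charge a path edge to a nearby accepted proposal, and avoid collisions by greedily thinning the path. Their bound is $O(\min\{n^2\log(Sn/\epsilon),\,Sn/\epsilon\})$ rounds, where $S$ is the total load.
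\end{itemize}

The step added here is the cover by at most $D$ receiver intervals. It gives the dependence on the diameter directly, for real and integral loads at once.

\section{Single Proposal Algorithms}\label{s:main}

We describe the two algorithms of \cite{DDK} together and prove four lemmas that hold for both. Set $\delta=0$ in the continuous setting and $\delta=1$ in the discrete setting.

\subsection{Common Round and Analysis}

Let $x(u)$ be the load of node $u$ at the start of a round. As in \cite{DDK}, each node knows the loads of its neighbors at that moment. A round has three phases, with ties broken arbitrarily.

\begin{enumerate}
\item \textbf{Proposal.} Each node $u$ picks a least loaded neighbor $w(u)$ and computes $p(u)=\big(x(u)-x(w(u))\big)/2$, rounded down in the discrete setting. If $p(u)>0$, it proposes to transfer $p(u)$ to $w(u)$.
\item \textbf{Deal.} Each node that got proposals accepts a largest one. An accepted proposal is called a \emph{deal}.
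\item \textbf{Summary.} All deals are carried out, and the nodes report their new loads to their neighbors.
\end{enumerate}

Let $r(u)\ge0$ and $s(u)\ge0$ be the amounts that $u$ receives and sends in the round, so that its new load is $x(u)+r(u)-s(u)$. Every deal is \emph{fair}: if it moves an amount $l$ from $u$ to $v$, then
\begin{equation}\label{e:fair}
x(u)-x(v)\ge 2l>0 .
\end{equation}
Next, $p(u)\le r(w(u))$ for every $u$. This is trivial if $p(u)\le0$, and otherwise holds because $w(u)$ accepts a largest proposal. As $x(u)-x(w(u))\le 2p(u)+\delta$, every node $u$ satisfies
\begin{equation}\label{e:greedy}
x(u)\le x(w(u))+2r(w(u))+\delta .
\end{equation}

Number the rounds $0,1,2,\dots$. Let $K_t$ be the discrepancy at the start of round $t$, so $K_0=K$. Let $Q_t=\sum_v r(v)^2$ be the sum of the squared amounts of the deals in round $t$.

\begin{lemma}\label{l:mono}
Both algorithms are monotonic. In particular, $K_{t+1}\le K_t$.
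\end{lemma}

\begin{proof}
By \eqref{e:fair}, load moves only from heavier nodes to lighter ones. The new load of $v$ is at most $x(v)+r(v)$. This either equals $x(v)$ or, by \eqref{e:fair}, is below the old load of the node sending to $v$, so it is at most $L_{max}$. Symmetrically, the new load is at least $x(v)-s(v)\ge L_{min}$. \qed
\end{proof}

\begin{lemma}\label{l:budget}
For every $t$, we have $\sum_{i\ge t}Q_i\le nK_t^2/8$.
\end{lemma}

\begin{proof}
Fix $c$ to be the midpoint of the range of loads at the start of round $t$, and write $y(v)=x(v)-c$. The potential $\sum_v y(v)^2$ is at most $nK_t^2/4$ at that moment, and is never negative. In any round $i$, the term of a node changes by
\[
(y+r-s)^2-y^2\;\le\; r(2y+r)-s(2y-s),
\]
since $rs\ge0$. Sum the right-hand side over all nodes and group it by deals. A deal of amount $l$ from $u$ to $v$ has $s(u)=r(v)=l$, so by \eqref{e:fair} it contributes
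\[
l\big(2y(v)+l\big)-l\big(2y(u)-l\big)=2l^2-2l\big(x(u)-x(v)\big)\le-2l^2 .
\]
Thus round $i$ lowers the potential by at least $2Q_i$, and the lemma follows. \qed
\end{proof}

\begin{lemma}\label{l:cover}
For every $t$, we have $K_t\le\delta D+2\sqrt{DQ_t}$.
\end{lemma}

\begin{proof}
In round $t$, take a path $v_0,\dots,v_k$ with $k\le D$ from a node of load $L_{min}$ to a node of load $L_{max}$. The set $W=\{w(v_1),\dots,w(v_k)\}$ has at most $D$ elements. Given $\theta\in(L_{min},L_{max}]$, let $v_j$ be the first node of the path with load at least $\theta$. Then $j\ge1$, and $z=w(v_j)$ is no heavier than the neighbor $v_{j-1}$ of $v_j$. Together with \eqref{e:greedy}, this gives
\[
x(z)\le x(v_{j-1})<\theta\le x(v_j)\le x(z)+2r(z)+\delta .
\]
So the intervals $[x(z),\,x(z)+2r(z)+\delta]$, $z\in W$, cover $(L_{min},L_{max}]$. Comparing lengths and applying Cauchy--Schwarz, we get $K_t\le\sum_{z\in W}(2r(z)+\delta)\le 2\sqrt{DQ_t}+\delta D$. \qed
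\end{proof}

\begin{lemma}\label{l:halve}
If $\epsilon>0$ and $t\ge 2nD\lceil\log^+(K/\epsilon)\rceil$, then $K_t\le\epsilon+2\delta D$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:budget}, among the $2nD$ rounds beginning with any round $m$, some round $i$ has $Q_i\le K_m^2/(16D)$. By Lemmas~\ref{l:mono} and~\ref{l:cover},
\[
K_{m+2nD}\le K_i\le\delta D+K_m/2 .
\]
Induction gives $K_{2nDj}\le 2\delta D+K/2^j$ for all $j\ge0$. Take $j=\lceil\log^+(K/\epsilon)\rceil$ and use Lemma~\ref{l:mono}. \qed
\end{proof}

To compare our bounds with $T_c$ and $T_d$, note that for every $\epsilon>0$,
\begin{equation}\label{e:logs}
\lceil\log^+(K/\epsilon)\rceil\le\ln\lceil 2nK^2/\epsilon^2\rceil .
\end{equation}
If $K\le\epsilon$, the left side is $0$ and the right side is non-negative. Otherwise the left side is at most $1+\log_2(K/\epsilon)\le\ln4+2\ln(K/\epsilon)$, and $4\le 2n$.

\subsection{Continuous Algorithm}

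\begin{theorem}\label{t:cont}
On a connected graph, the continuous algorithm is monotonic. For every $\epsilon>0$, its discrepancy is permanently at most $\epsilon$ after $2nD\lceil\log^+(K/\epsilon)\rceil$ rounds. These rounds take time at most $T_c$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{l:mono} and~\ref{l:halve} with $\delta=0$. The time is $6nD\lceil\log^+(K/\epsilon)\rceil$, which is at most $T_c$ by \eqref{e:logs}. \qed
\end{proof}

\subsection{Discrete Algorithm}

\begin{theorem}\label{t:disc}
On a connected graph with integral loads, the discrete algorithm is monotonic. After at most $2nD\lceil\log^+(K/D)\rceil+9nD^2/8$ rounds, its state is 1-Balanced and never changes again. These rounds take time at most $T_d$.
\end{theorem}

\begin{proof}
Monotonicity is Lemma~\ref{l:mono}. For $t=2nD\lceil\log^+(K/D)\rceil$, Lemma~\ref{l:halve} with $\delta=1$ and $\epsilon=D$ gives $K_t\le3D$. A round $i$ that starts in a state that is not 1-Balanced contains a proposal, hence a deal, so $Q_i\ge1$. By Lemma~\ref{l:budget}, there are at most $9nD^2/8$ such rounds $i\ge t$. In a 1-Balanced state no node proposes, so the first such state is final. The time is at most $6nD\lceil\log^+(K/D)\rceil+27nD^2/8$, which is at most $T_d$ by \eqref{e:logs} with $\epsilon=D$. \qed
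\end{proof}

\noindent\emph{Remark\/}: The factor $n$ leaves the logarithms because Lemma~\ref{l:halve} bounds the potential afresh in each block of rounds. The same could be done with the per-round estimates of \cite{DDK}, so this improvement is independent of the covering argument.

\section{Conclusions}\label{s:concl}

Both single proposal theorems of Dinitz, Dolev and Kumar follow from two bounds on the squared deal amounts. Fairness bounds their total from above (Lemma~\ref{l:budget}), and the greedy choice of proposals and deals bounds them from below in every round (Lemma~\ref{l:cover}). The multi-neighbor, asynchronous and self-stabilizing algorithms of \cite{DDK} follow different rules and are not treated here.

\end{document}
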